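# When Is a Generalized Random Forest as Good as Its Trees?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression forest never has larger mean squared error than its average tree. A generalized random forest (Athey, Tibshirani and Wager, 2019) pools its leaves before solving a moment equation, and so loses this guarantee. We determine what replaces it, for every smooth scalar parameter and uniformly in the number of features. If the trees have mean squared error $\varepsilon$, the worst-case error of the forest has exact order $\varepsilon$, $\sqrt\varepsilon$ or $1$, and no other order occurs. The exponent is half the number of convex sets among $\{P:\theta(P)\le t\}$ and $\{P:\theta(P)\ge t\}$, minimized over $t$. The upper bounds hold for any honest splitting rule, and both losses occur with the standard gradient rule. As applications, we classify forests for variances and tail risks, for treatment contrasts in randomized trials, and for instrumental variables regression.

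## 1. Introduction

The random forests of Breiman (2001) estimate a conditional mean by averaging trees. By Jensen's inequality, any bound on the mean squared error of a tree also holds for the forest. This requires no knowledge of how the trees were grown, and it is the usual route to guarantees in high dimensions.

Athey, Tibshirani and Wager (2019), henceforth ATW, extend forests to parameters $\theta(x)$ defined by a local moment condition
$$
\mathbb E\big[\psi_{\theta(x),\nu(x)}(O)\mid X=x\big]=0, \tag{1}
$$
where $\nu(x)$ is a nuisance parameter. Their method rests on two choices. The splits seek heterogeneity in $\theta$ alone. The trees are then combined by pooling the leaves that contain $x$ and solving (1) once.

These choices can conflict. Two leaves may both have the correct value of $\theta$ while having different values of $\nu$, and their mixture need not have the correct value of $\theta$. The conflict does not affect the limit theory of ATW, where the dimension is fixed and each leaf shrinks to a point. With many features, however, a leaf can shrink in only a few directions, and different trees may choose different ones.

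We ask for which parameters accurate trees are enough to give an accurate forest. The answer depends on one geometric property. Each level $t$ divides the distributions of $O$ into two sides, $\{\theta\le t\}$ and $\{\theta\ge t\}$. Count how many of these sides are convex, and let $\kappa$ be the smallest count over all levels. Our main result is that the worst-case error of the forest is of order $\varepsilon^{\kappa/2}$ when the trees have error $\varepsilon$.

| $\kappa$ | Forest error | Examples |
|---|---|---|
| 2 | $\varepsilon$ | means, quantiles, ratios of means |
| 1 | $\sqrt\varepsilon$ | variance, expected shortfall, Sharpe ratio, log odds ratio in a randomized trial |
| 0 | $1$ | quantile treatment effects (even in a randomized trial), uncentered regression and instrumental variables slopes |

The middle row is the least expected. One might guess that pooling is safe only if mixing distributions with a common value of $\theta$ preserves that value. This fails for the variance, yet variance forests inherit consistency from their trees. What matters is whether mixing can bias $\theta$ in both directions. If it cannot, biases cannot cancel within a leaf, so an accurate tree must have resolved the relevant part of the nuisance.

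### 1.1. Related Work

Pooled forest weights go back to Hothorn et al. (2004) and Meinshausen (2006). The consistency results of Meinshausen, ATW and Ćevid et al. (2022) use leaves that shrink in every coordinate. Trees and forests have been compared for voting and averaging by Breiman (2001) and Biau, Devroye and Lugosi (2008). Such comparisons underlie the high-dimensional results of Chi et al. (2022) and Klusowski and Tian (2024). Chetverikov, Shaikh and Wilhelm (2026) show that deep forests can be inconsistent because their variance does not vanish, in which case the trees are inconsistent too. We know of no published comparison of this kind for pooled solutions of general moment equations.

The case $\kappa=2$ is the convex level set property from the theory of elicitation (Osband, 1985; Gneiting, 2011; Steinwart et al., 2014). Up to regularity conditions, it means that $\theta$ can be identified without a nuisance parameter. Frongillo and Kash (2021) study minimized expected losses, which supply several of our examples with $\kappa=1$. That pooling forecasts increases dispersion is also known (Gneiting and Ranjan, 2013). For generalized linear models, Gail, Wieand and Piantadosi (1984) identify the links for which omitting a covariate from a trial causes no bias, and Neuhaus and Jewell (1993) obtain the direction of the bias from convexity. Section 6 uses their geometry.

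Two proof ideas come from elsewhere. Lemma 2(ii) adapts the co-coercivity argument for smooth convex functions (Nesterov, 2004). Theorem 4(b) hides features in a parity and compares them with noise features by symmetry, as in Tan, Klusowski and Balasubramanian (2024).

## 2. Pooled Forests

### 2.1. The Estimator

We observe independent copies $(X_i,O_i)$, $i=1,\dots,n$, of $(X,O)$. The dimension of $X$ is unrestricted. For $b=1,\dots,B$, independently, we draw $s$ observations without replacement and divide them at random into two halves. A tree is grown on the first half. Let $R_b(x)$ be its leaf containing $x$, and let $L_b(x)$ index the observations of the second half that fall in $R_b(x)$.

Trees with $L_b(x)=\emptyset$ are discarded, and $\hat\pi(x)$ denotes the fraction retained. The forest weights and estimate are
$$
\alpha_i(x)=\frac1{B\hat\pi(x)}\sum_{b:\,L_b(x)\neq\emptyset}\frac{\mathbf 1\{i\in L_b(x)\}}{|L_b(x)|},\qquad
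(\hat\theta(x),\hat\nu(x))\in\operatorname*{argmin}_{\vartheta\in\Theta}\Big\|\sum_{i}\alpha_i(x)\psi_\vartheta(O_i)\Big\|. \tag{2}
$$
Here $\vartheta=(\theta,\nu)$, with $\theta$ scalar, ranges over a compact convex Euclidean set $\Theta$. We assume the minimum is attained, and return any point of $\Theta$ if $\hat\pi(x)=0$. We write $\hat\theta_b(x)$ for the estimate from tree $b$ alone.

### 2.2. Gradient Splitting

Our upper bounds allow any splitting rule. For the lower bounds of Section 4 we use the rule of ATW. In a node $P$, it solves the sample moment equation for $\hat\vartheta_P$ and estimates its Jacobian by a matrix $A_P$, both from the $O_i$ in the node. With $\xi$ selecting the $\theta$-coordinate, it chooses children $C_1,C_2$ to maximize
$$
\tilde\Delta(C_1,C_2)=\sum_{j=1}^2\frac1{n_{C_j}}\Big(\sum_{X_i\in C_j}\rho_i\Big)^2,\qquad \rho_i=-\xi^\top A_P^{-1}\psi_{\hat\vartheta_P}(O_i), \tag{3}
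$$
where $n_{C_j}$ counts the observations in $C_j$.

## 3. Comparing a Forest with Its Trees

Let $\mathcal P$ be the model for the conditional law of $O$. We describe its members in coordinates that are linear under mixing. Proofs are given in the appendices.

**Assumption 1** (Linear summary). There is a map $m$ from $\mathcal P$ onto an open convex subset $\mathcal M$ of a Banach space, such that $\mathbb E_P[\psi_\vartheta(O)]=M_\vartheta(m(P))$ with $M_\vartheta(\cdot)$ continuous and affine.

**Assumption 2** (Smooth parameter). The function $M_\vartheta(a)$ and its derivative in $\vartheta$ are jointly continuous. For each $a\in\mathcal M$, it has a unique root $\vartheta(a)$ in $\Theta$. This root is interior, and the derivative $V(a)$ there is invertible. The $\theta$-coordinate $T(a)$ of the root is twice continuously differentiable, and $DT(a)\ne0$.

**Assumption 3** (Complexity of $\psi$). There is a function $F\ge 0$, square integrable under every law in $\mathcal P$, such that for all points $o_1,\dots,o_r$ and independent fair signs $\sigma_j$,
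$$
\mathbb E\sup_{\vartheta\in\Theta}\Big\|\sum_{j=1}^r\sigma_j\psi_\vartheta(o_j)\Big\|^2\le\sum_{j=1}^rF(o_j)^2 .
$$

The last condition is needed only for sampling error. It follows by chaining from a finite uniform entropy integral and a square integrable envelope (van der Vaart and Wellner, 1996, Section 2.14). It therefore covers Lipschitz scores and the indicator scores used for quantiles.

**Definition.** The *convexity index* $\kappa\in\{0,1,2\}$ is the minimum, over $t\in T(\mathcal M)$, of the number of convex sets among $\{T\le t\}$ and $\{T\ge t\}$.

Call a segment with both endpoints in $\{T=t\}$ a *chord* at level $t$. By the intermediate value theorem,
$$
\{T\le t\}\text{ is not convex}\iff T>t\text{ on the interior of some chord at level }t, \tag{4}
$$
and likewise for the other side. Thus $\kappa\ge1$ means that, at each level, merging two populations that share a value of $\theta$ can move that value in at most one direction.

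**Example 1** (Quantiles). Let $Y$ have a positive $C^1$ density on $[0,1]$. Take $m$ to be the density minus one, in the space of $C^1$ functions with integral zero. The $q$-quantile is at most $t$ exactly when $P(Y\le t)\ge q$. Both sides are half-spaces, so $\kappa=2$.

**Example 2** (Variance). Take $\psi_{\theta,\nu}(Y)=((Y-\nu)^2-\theta,\ Y-\nu)$ and $m=(\mathbb EY,\mathbb EY^2)$. Then $T(a)=a_2-a_1^2$ is concave and its level sets are parabolas, so $\kappa=1$. Here and below, $\mathcal M$ is restricted as needed to keep the root inside $\Theta$.

### 3.1. A Trichotomy

Write $m(x)$ for the summary of the law of $O$ given $X=x$, so that $\theta(x)=T(m(x))$. For fixed trees, the quantities estimated by tree $b$ and by the forest are
$$
\theta_b(x)=T(m_b(x)),\qquad \bar\theta(x)=T\Big(\frac1B\sum_{b=1}^Bm_b(x)\Big),\qquad\text{where } m_b(x)=\mathbb E[m(X)\mid X\in R_b(x)].
$$
For a compact convex set $\mathcal K\subset\mathcal M$, define
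$$
\Omega_{\mathcal K}(\varepsilon)=\sup\Big\{\mathbb E\big(\bar\theta(X)-\theta(X)\big)^2:\ \frac1B\sum_{b=1}^B\mathbb E\big(\theta_b(X)-\theta(X)\big)^2\le\varepsilon\Big\}.
$$
The supremum is over all dimensions, all distributions with $m(X)\in\mathcal K$, and all finite collections of trees. No smoothness in $x$ is assumed.

**Theorem 1.** *Under Assumptions 1 and 2, for every compact convex $\mathcal K\subset\mathcal M$ there is a constant $C$ such that*
$$
\Omega_{\mathcal K}(\varepsilon)\le C\varepsilon^{\kappa/2}\qquad\text{for }0<\varepsilon\le1 .
$$
*Conversely, there are a segment or triangle $\mathcal K_0\subset\mathcal M$ and $c>0$ such that $\Omega_{\mathcal K}(\varepsilon)\ge c\,\varepsilon^{\kappa/2}$ on the same range whenever $\mathcal K\supseteq\mathcal K_0$. Two trees suffice for the lower bound.*

The theorem needs no lower bound on curvature. A level set may bend arbitrarily slowly, or be flat in most directions, and the exponent in the middle case is still $1/2$.

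The key quantity in the proof is
$$
d(a,e)=DT(e)[a-e]=-\xi^\top V(e)^{-1}M_{\vartheta(e)}(a), \tag{5}
$$
where the second equality follows by implicit differentiation along the segment from $e$ to $a$. This is the limiting mean of the pseudo-outcome (3) for an observation with summary $a$ in a node with summary $e$.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $\kappa\ge1$. Let $\chi(e)=1$ if $\{T\le T(e)\}$ is convex, and $\chi(e)=-1$ otherwise. There is a constant $C$ such that, for all $a,e,e_1,\dots,e_B\in\mathcal K$ and all probability weights $w_b$:*

1. *(i) $\chi(e)\,d(a,e)\le C|T(a)-T(e)|$;*
2. *(ii) $d(e,a)^2\le C\big(|d(a,e)|+|T(a)-T(e)|\big)$;*
3. *(iii) $\big|T(\sum_bw_be_b)-T(a)\big|\le C\sum_bw_b\big(|T(e_b)-T(a)|+|d(e_b,a)|\big)$.*

*If $\kappa=2$, the terms $|d(e_b,a)|$ in (iii) can be dropped.*

By (i), the mean pseudo-outcomes in an accurate leaf have nearly one sign. They also average to zero over the leaf, so they must be small. Part (ii) exchanges the roles of the test point and the leaf, and part (iii) turns the result into a bound for the forest.

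### 3.2. Sampling Error

The bound extends to the estimator (2), without requiring leaves to be large.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $m(X)\in\mathcal K$, and $\mathbb E[F(O)^2\mid X]\le\bar F$. For an independent test point $X$, let $\varepsilon=\mathbb E(\theta_1(X)-\theta(X))^2$, where the expectation also averages over the tree. Then, for any splitting rule and any $\pi_0\in(0,1]$,*
$$
\mathbb E\big(\hat\theta(X)-\theta(X)\big)^2\le\frac C{\pi_0^2}\Big(\varepsilon^{\kappa/2}+\frac sn+\frac1B\Big)+C\,\mathbb P\big(\hat\pi(X)<\pi_0\big),
$$
*with $\varepsilon^0=1$. The constant depends only on the moment problem, $\mathcal K$ and $\bar F$.*

Suppose $\kappa\ge1$, $s/n\to0$, $B\to\infty$ and $1/\hat\pi(X)=O_P(1)$. Then the forest is consistent whenever its trees are consistent for $\theta$, in the sense that $\varepsilon\to0$. Nothing is assumed about the dimension, the diameters of the leaves, or their accuracy for $\nu$.

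## 4. Lower Bounds for Gradient Trees

Theorem 1 allows the trees to be chosen adversarially. We now show that the algorithm of ATW itself suffers both losses, for every parameter that is exposed to them.

**Specification 1.** The features are binary. At each node with at least $\sqrt s$ observations, a set of candidate features of fixed size is drawn uniformly at random. The tree maximizes (3) over candidate splits that leave at least a fraction $\omega\in(0,1/2)$ of the node in each child, breaking ties by a random ordering of the features. If no candidate qualifies, the node is a leaf. For a fixed law with noise features appended, $A_P$ is consistent uniformly over subcubes that fix a bounded number of features.

**Theorem 4.** *Suppose Assumptions 1–3 and Specification 1 hold.*

*(a) Let $\kappa\le1$. Take two features, one candidate per node, $s=\lfloor n/2\rfloor$ and any $B\ge2$. There is a sequence of distributions, with $m(X)$ in a fixed segment and $\theta(x)$ constant, such that for large $n$*
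$$
\mathbb E\big(\hat\theta_1(X)-\theta(X)\big)^2\le\frac Cn,\qquad \mathbb E\big(\hat\theta(X)-\theta(X)\big)^2\ge\frac c{\sqrt n}.
$$

*(b) Let $\kappa=0$ and $\gamma,\beta\in(0,1)$. There are $\omega_0>0$ and a fixed law for $O$ and four features, giving positive probability to all sixteen feature values, with the following property. Append independent fair bits to obtain $p$ features, where $\log^2n=o(p)$ and $\log p=O(\log n)$. Use $\lfloor\gamma p\rfloor$ candidates per node, $\omega<\omega_0$, $s=\lfloor n^\beta\rfloor$ and $B\to\infty$. Then*
$$
\mathbb E\big(\hat\theta_1(X)-\theta(X)\big)^2\to0,\qquad \liminf_{n\to\infty}\ \mathbb E\big(\hat\theta(X)-\theta(X)\big)^2>0 .
$$

In both cases, keeping one tree and discarding the rest improves the order of the error. This is compatible with Theorem 3 of ATW, which concerns a fixed distribution in a fixed dimension.

## 5. Application: Variance and Tail Risk

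Many measures of risk are minimized expected losses, $T(a)=\min_\nu\ell_\nu(a)$ with $\ell_\nu$ continuous and affine. Examples are the variance and the expected shortfall $\min_\nu\{\nu+\mathbb E(Y-\nu)_+/(1-q)\}$ (Rockafellar and Uryasev, 2000). Such parameters are concave, so $\kappa\ge1$. Expected shortfall, like the variance, has non-convex level sets (Gneiting, 2011), so its index is $1$.

For these parameters, the square root disappears if error is measured in absolute value.

**Proposition 5.** *Let $T$ be as above, with minimizer $\nu(a)$. Suppose that for all $a,e\in\mathcal K$ and some $0<c_1\le c_2$,*
$$
c_1\|\nu(e)-\nu(a)\|^2\le\ell_{\nu(e)}(a)-T(a)\le c_2\|\nu(e)-\nu(a)\|^2 .
$$
*Then, for any trees and any distribution with $m(X)\in\mathcal K$,*
$$
\mathbb E|\bar\theta(X)-\theta(X)|\le\Big(1+\frac{c_2}{c_1}\Big)\frac1B\sum_{b=1}^B\mathbb E|\theta_b(X)-\theta(X)| .
$$
*For the variance the constant is $2$, and it cannot be improved.*

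For expected shortfall, $c_2/c_1$ can be taken to be the ratio of upper and lower bounds on the conditional densities.

The convex side may also change with the level. Since the standard deviation $\sigma$ is concave in the distribution, the Sharpe ratio $\mu/\sigma$ has convex sides $\{\mu\le t\sigma\}$ for $t\ge0$ and $\{\mu\ge t\sigma\}$ for $t\le0$. Its level sets are curved for $t\ne0$, so its index is $1$.

## 6. Application: Contrasts in Randomized Trials

Suppose a binary treatment is assigned with a constant probability. The summaries $a_1,a_0\in\mathcal M_0$ of the two arms then mix linearly, so we may take $\mathcal M=\mathcal M_0\times\mathcal M_0$. Consider a contrast $T(a_1,a_0)=\Phi(a_1)-\Phi(a_0)$, where $\Phi$ is $C^2$ with non-vanishing derivative.

**Proposition 6.** *The contrast has $\kappa\ge1$ if and only if $\Phi=g\circ\ell$, where $\ell$ is a continuous linear functional, $g'>0$, and $\log\,(g^{-1})'$ is concave or convex. It has $\kappa=2$ if and only if, in addition, $\log\,(g^{-1})'$ is affine.*

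Thus only contrasts of generalized linear form inherit consistency. Differences and log ratios of means have index $2$. Logit, probit and complementary log-log contrasts have index $1$, because the derivatives of their inverse links are strictly log-concave. Differences of quantiles, variances or expected shortfalls have index $0$.

In particular, a forest for a quantile treatment effect can be inconsistent while its trees are consistent, even though there is no confounding and each arm's quantile has index $2$.

## 7. Application: Instrumental Variables and Local Centering

The instrumental forest of ATW has
$$
m=(\mathbb EY,\mathbb EW,\mathbb EZ,\mathbb EYZ,\mathbb EWZ),\qquad T=\operatorname{Cov}(Y,Z)/\operatorname{Cov}(W,Z),
$$
with the denominator positive on $\mathcal M$. Setting $Z=W$ gives the causal forest.

An equal mixture of two laws at level $t$ has $\operatorname{Cov}(Y-tW,Z)=\Delta\mu\,\Delta z/4$, where $\Delta\mu$ and $\Delta z$ are the differences between their values of $\mathbb E[Y-tW]$ and $\mathbb EZ$. This product can have either sign, so $\kappa=0$ by (4).

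Local centering changes the model, and with it the index. If $Z$ is centered at its true conditional mean, then $T=\mathbb EYZ/\mathbb EWZ$ and $\kappa=2$. If a causal forest centers only the outcome, then $T=\mathbb EYW/\operatorname{Var}W$, and the argument used for the Sharpe ratio gives $\kappa=1$.

The causal forest therefore occupies all three classes: index $0$ without centering, $1$ with exact outcome centering, and $2$ with exact treatment centering. This ordering agrees with the simulations of Dandl et al. (2024), who find treatment centering to be the more important of the two.

## 8. Discussion

The losses described here come from pooling trees that were asked to be accurate only for $\theta$. Accuracy for the full parameter removes them: by (8) below, $|\bar\theta(x)-\theta(x)|\le CB^{-1}\sum_b\|\vartheta(m_b(x))-\vartheta(m(x))\|$ at every index. That accuracy may require many more splits. The index tells us when it can be dispensed with, and at what cost.

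Smoothness cannot simply be dropped. The optimal treatment value $\max(\mu_0,\mu_1)$ is convex. Take three equally likely strata with $(\mu_0,\mu_1)=(1,0),(1,1),(0,1)$, and let one tree merge the first two and another the last two. Both trees are exact, but the forest returns $3/4$ in the middle stratum.

Our lower bounds are worst-case statements and do not say how often the losses arise in practice. We have also treated only scalar targets and exact centering. Vector targets and estimated centering remain open.

## Appendix A. Proof of Main Results

Positive constants $c,C$ may change from line to line. We use two technical lemmas, proved in Appendix B.

**Lemma 7.** *If $\kappa=0$, there are a level $t$ and points $a_0,a_+,a_-\in\{T=t\}$ such that $d(a_+,a_0)>0>d(a_-,a_0)$ and $T>t$ on the open segment from $a_0$ to $a_+$. Moreover, for every small $\eta_+>0$ there is $\eta_-\in(0,C\eta_+)$ such that*
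$$
a_*=\eta_+a_++(1-\eta_+)\big(\eta_-a_-+(1-\eta_-)a_0\big)\quad\text{satisfies}\quad T(a_*)=t .
$$

**Lemma 8.** *Under the conditions of Theorem 3, let $\tilde m(x)$ be the average of $m_b(x)$ over the retained trees. For every $x$,*
$$
\mathbb E\Big[\hat\pi(x)^2\big(\hat\theta(x)-T(\tilde m(x))\big)^2\Big]\le C\min\Big\{\frac sn+\frac1B,\ \mathbb E\frac1{1+|L_1(x)|}\Big\},
$$
*where the integrand on the left is zero if $\hat\pi(x)=0$.*

### Proof of Lemma 2

By compactness, there are $r>0$ and $\Lambda\ge1$ such that the closed $2r$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\mathcal M$, and on it $\Lambda^{-1}\le\|DT\|\le\Lambda$ and $\|D^2T\|\le\Lambda$. The set $\mathcal K'$ is convex and bounded. For $y\in\mathcal K'$, let $v_y$ be a unit vector with $DT(y)[v_y]\ge1/(2\Lambda)$. We record two facts.

*Moving to a level.* For $a,e\in\mathcal K$, there is a point $a'$ within distance $r$ of $\mathcal K$ such that
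$$
T(a')=T(e),\qquad\|a'-a\|\le C|T(a)-T(e)|. \tag{6}
$$
Indeed, $u\mapsto T(a+uv_a)$ has slope at least $1/(4\Lambda)$ for $|u|\le r_1=\min\{r,1/(4\Lambda^2)\}$. If $|T(a)-T(e)|\le r_1/(4\Lambda)$, we find $a'$ on this segment. Otherwise we take $a'=e$.

*Supporting hyperplanes.* If $\{T\le t\}$ is convex and $T(e)=t$, differentiating along the segment from $e$ to $y$ gives
$$
d(y,e)\le0\quad\text{whenever }T(y)\le t. \tag{7}
$$

Each part of the lemma uses a single level. Replacing $T$ by $-T$ if necessary, we assume that the lower side of that level is convex.

*Part (i).* By (6) and (7), $d(a,e)\le d(a',e)+\Lambda\|a-a'\|\le C|T(a)-T(e)|$.

*Part (ii).* Replacing $a$ by $a'$ changes $d(a,e)$ and $d(e,a)$ by at most $C|T(a)-T(e)|$, which is bounded. So we may assume that $T(a)=T(e)=t$, with $a$ within distance $r$ of $\mathcal K$. By (7), $h=-d(a,e)$ and $k=-d(e,a)$ are nonnegative. We must show that $k^2\le Ch$.

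Let $z=e-a+kv_e/(2\Lambda)$. Then $k$ and $\|z\|$ are bounded by constants, and
$$
DT(a)[z]\le-k/2,\qquad DT(e)[z]\ge k/(4\Lambda^2).
$$
For a sufficiently small constant $c$, the point $y=a+ckz$ lies in $\mathcal K'$ and satisfies
$$
T(y)\le t-ck^2/2+\Lambda c^2k^2\|z\|^2/2\le t .
$$
Now (7) gives $0\ge d(y,e)\ge-h+ck^2/(4\Lambda^2)$, as required.

*Part (iii).* Let $t=T(a)$ and $\bar e=\sum_bw_be_b$. Use (6) to move each $e_b$ to a point $e_b'$ at level $t$. By convexity $T(\sum_bw_be_b')\le t$, and $T$ is Lipschitz on $\mathcal K'$, so
$$
T(\bar e)-t\le C\sum_bw_b|T(e_b)-t| .
$$
If $\kappa=2$, the same argument bounds $t-T(\bar e)$. In general, suppose $\delta=t-T(\bar e)>0$. For a small constant $c$, the point $y=\bar e+c\delta v_a$ lies in $\mathcal K'$ and has $T(y)\le t$. By (7),
$$
0\ge d(y,a)\ge\sum_bw_b\,d(e_b,a)+c\delta/(2\Lambda).
$$
Hence $\delta\le C\sum_bw_b|d(e_b,a)|$. ∎

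### Proof of Theorem 1

*Upper bounds.* For $\kappa=0$, use the boundedness of $T$ on $\mathcal K$. For $\kappa\ge1$, Lemma 2(ii)–(iii) and Jensen's inequality give, for every $x$ and all probability weights,
$$
\Big(T\Big(\sum_bw_bm_b(x)\Big)-\theta(x)\Big)^2\le C\sum_bw_bH_b(x), \tag{$*$}
$$
where
$$
H_b=\begin{cases}(\theta_b-\theta)^2&\text{if }\kappa=2,\\ |\theta_b-\theta|+|d(m,m_b)|&\text{if }\kappa=1.\end{cases}
$$
Taking $w_b=1/B$ settles the case $\kappa=2$.

For $\kappa=1$, put $D_b=\chi(m_b(X))\,d(m(X),m_b(X))$. On each leaf, $m_b(X)$ is constant and equals the conditional mean of $m(X)$. Since $d(a,e)$ is affine in $a$ and vanishes at $a=e$, we have $\mathbb ED_b=0$. Lemma 2(i) then gives
$$
\mathbb E|D_b|=2\,\mathbb E(D_b)_+\le C\,\mathbb E|\theta_b(X)-\theta(X)| .
$$
So $\mathbb EH_b(X)\le C\,\mathbb E|\theta_b(X)-\theta(X)|$. By Cauchy–Schwarz, the average over $b$ is at most $C\sqrt\varepsilon$.

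*Lower bounds.* Since $\Omega_{\mathcal K}$ is nondecreasing, it suffices to treat small $\varepsilon$.

For $\kappa=2$, take two equally likely strata with summaries $a$ and $a+uv$, where $DT(a)[v]\ne0$, and one tree with no splits. Its error is continuous in $u$, zero at $u=0$ and positive for small $u>0$. It therefore takes every small value, and the forest has the same error.

For $\kappa=1$, (4) gives a chord $[a,a']$ at some level $t$ with $T\ne t$ on its interior. Let the features $U_1,U_2$ be fair bits, where $U_2$ is $U_1$ flipped independently with probability $\eta$. Set $m=a$ if $U_1=0$ and $m=a'$ otherwise. The stump on $U_1$ is exact, and the stump on $U_2$ has error $O(\eta)$ everywhere. On $\{U_1\ne U_2\}$, however, the pooled summary is $(a+a')/2+O(\eta)$. The forest thus has mean squared error at least $c\eta$, and we take $\eta$ to be a small multiple of $\sqrt\varepsilon$.

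For $\kappa=0$, take three strata with summaries $a_0,a_+,a_-$ in the proportions of Lemma 7. The tree with no splits and the tree that separates all three strata are both exact. On the stratum $a_+$, the forest returns $T((a_*+a_+)/2)$. This exceeds $t$ for small fixed $\eta_+$, because $T((a_0+a_+)/2)>t$. ∎

### Proof of Theorem 3

Both $\hat\theta$ and $\theta$ are bounded. This handles $\kappa=0$ and the event $\{\hat\pi(X)<\pi_0\}$. On the complementary event, $\tilde m(X)$ gives each tree weight at most $1/(\pi_0B)$. Apply $(*)$, and bound $\mathbb EH_b(X)$ as above conditionally on the tree. This yields
$$
\mathbb E\Big[\big(T(\tilde m(X))-\theta(X)\big)^2\mathbf 1\{\hat\pi(X)\ge\pi_0\}\Big]\le C\pi_0^{-1}\varepsilon^{\kappa/2}.
$$
Lemma 8 bounds the remaining term $\hat\theta(X)-T(\tilde m(X))$. ∎

### Proof of Theorem 4(a)

Use the two-feature construction above, which needs only $\kappa\le1$, with $\eta=n^{-1/2}$. Except with probability $Ce^{-cn}$, a given tree splits on the feature offered at the root, no further split meets the balance constraint, and both leaves receive at least $cn$ estimation points. Lemma 8 with $B=1$ shows that its mean squared error is $O(\eta^2+1/n)=O(1/n)$.

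Let $f$ be the fraction of trees offered $U_1$ at the root. At $x=(0,1)$ we have $\hat\pi(x)\to1$ in probability and $\tilde m(x)=fa+(1-f)a'+o_P(1)$. By the second bound in Lemma 8,
$$
\hat\theta(x)=T(fa+(1-f)a')+o_P(1).
$$
The probability that $f\in[1/4,3/4]$ is bounded below uniformly in $B\ge2$, and $|T-t|$ is bounded below on that part of the chord. Since $x$ has probability $\eta/2$, the claim follows. ∎

### Proof of Theorem 4(b)

*Construction.* Take the points of Lemma 7, and put $z_\pm=a_\pm-a_0$ and $f=1/(2-\gamma)$. Fix $\delta\in(0,1/4)$ so small that $\pm DT(y)[z_\pm]\ge c$ whenever $\|y-a_0\|\le3\delta\|z_+\|$. Call such points $y$ *central*.

Next choose $\eta=\eta_+$ small relative to $\delta$, and small enough that $T(fa_*+(1-f)a_+)>t$. With $\phi(u)=T((1-u)a_-+ua_+)$, we also require that $\phi'(\eta)\ne0$ or $\phi(\eta)=t$. Arbitrarily small such $\eta$ exist, because $\phi(0)=t$.

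Let $U_1,U_2$ be independent fair bits, and define the other two features and the summary as follows.

- If $U_1=1$, then $U_3,U_4$ are fresh fair bits, and $m=a_0+\delta(1+U_2)z_+$.
- If $U_1=0$, draw independent $J_\pm\sim\operatorname{Bernoulli}(\eta_\pm)$, and set $U_3=U_2\oplus J_+$ and $U_4=U_2\oplus J_-$, where $\oplus$ is addition modulo 2. Let $m=a_+$ if $J_+=1$, let $m=a_-$ if $(J_+,J_-)=(0,1)$, and let $m=a_0$ otherwise.

Draw $O$ from a fixed law with summary $m$. Let $\omega_0$ be the smallest probability among the sixteen feature values.

A *cell* is a set obtained by fixing some of $U_1,\dots,U_4$. The other features are independent noise, so a node has the same summary as its cell. A free feature has *signal* in a cell with summary $e$ if the summaries $e_1,e_2$ of its children satisfy $DT(e)[e_1-e_2]\ne0$. A cell is *settled* if $\theta(x)$ is constant on it, and the summaries of the cell and all its subcells lie at that level.

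*Step 1: the cells.* We list all cells in which either $U_2$ is fixed or $U_2,U_3,U_4$ are all free.

1. The root has a central summary. The differences between children are $\frac32\delta z_++O(\eta)$ for $U_1$, $\frac12\delta z_+$ for $U_2$, and zero for $U_3,U_4$. All four splits are even. So $U_1$ and $U_2$ have signal, and that of $U_1$ is stronger.
2. The cell $\{U_1=0\}$ has summary $a_*$. No feature has signal, since each of $U_2,U_3,U_4$ is separately independent of $(J_+,J_-)$ there.
3. The cell $\{U_1=1\}$ has a central summary, and $U_2$ has signal. Its subcells with $U_2$ fixed are settled.
4. Suppose $U_2$ is fixed and $U_1$ is free. The part with $U_1=1$ has probability at least $1/16$ and summary $a_0+\delta'z_+$, where $\delta'\in\{\delta,2\delta\}$. The other part either has summary $a_0+O(\eta)$, or has probability $O(\eta)$ and summary $a_\pm+O(\eta)$. So the cell has a central summary. Up to $O(\eta)$, the difference between the parts is $\delta'z_+$, $(\delta'-1)z_+$ or $\delta'z_+-z_-$. In each case $U_1$ has signal.
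5. Suppose $U_2$ is fixed and $U_1=0$, so that splitting on $U_3,U_4$ means splitting on $J_+,J_-$. If $J_+$ is fixed at $1$, or both are fixed, the cell is settled. If $J_-$ is fixed at $1$ and $J_+$ is free, the condition on $\phi$ shows that the cell has a signal or is settled. In the remaining cases the summary is $a_0+O(\eta)$, and a free $J_\pm$ has difference $z_\pm+O(\eta)$, hence signal.

Thus every listed cell other than $\{U_1=0\}$ has a signal or is settled.

*Step 2: hidden features are not used.* Follow the path of the random test point through one tree. Its depth is at most $D=O(\log n)$, by the balance constraint. We may generate the candidate sets and tie-breaking orders independently by depth.

Consider the first split on this path that uses one of $U_2,U_3,U_4$. Call the path *bad* if this split uses $U_3$ or $U_4$, or if it uses $U_2$ in the cell $\{U_1=0\}$. We show that this has vanishing probability.

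Fix a set $\mathcal N$ of $\lceil\sqrt p\,\rceil$ noise features. By exchangeability, the path uses a member of $\mathcal N$ with probability at most $D|\mathcal N|/(p-4)$. If it uses none, then up to the node in question it agrees with an auxiliary path on which $U_2,U_3,U_4$ and $\mathcal N$ are forbidden.

The auxiliary node at a given depth, and its pseudo-outcomes, are determined by the training values of $(U_1,O)$, the noise features outside $\mathcal N$, the test point, and the randomization at earlier depths. Given these, the training values of $U_3$ and of the features in $\mathcal N$ are independent fair bits. The current candidate set and ordering are exchangeable. So the probability that $U_3$ is the preferred admissible candidate within $\{U_3\}\cup\mathcal N$ is at most $1/(|\mathcal N|+1)$.

The same holds for $U_4$, and for $U_2$ in nodes contained in $\{U_1=0\}$. Summing over depths, the path is bad with probability $O(D/\sqrt p)=o(1)$. A path that is not bad visits only the cells of Step 1, and never leaves $\{U_1=0\}$ once that is its cell.

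*Step 3: signals are used.* Fix $D_0$. Sample averages of $\mathbf 1\{X_i\in R\}$ and of $\psi_\vartheta(O_i)\mathbf 1\{X_i\in R\}$ converge to their means, uniformly over $\vartheta$ and over the $O(p^{D_0+1})$ subcubes $R$ fixing at most $D_0+1$ features. To see this, truncate at $F(O_i)\le K$. For each $R$, symmetrization and Assumption 3 bound the expected supremum of the truncated part by $O(s^{-1/2})$. The bounded differences inequality then permits a union bound over $R$. The remainder is controlled by the average of $F\mathbf 1\{F>K\}$, which is small for large $K$.

By (8) below, the node estimates $\hat\vartheta_P$ are therefore uniformly consistent. By (5), uniformly over nodes of depth at most $D_0$,
$$
\tilde\Delta(C_1,C_2)/n_P=w(1-w)\big(DT(e)[e_1-e_2]\big)^2+o_P(1),
$$
where $w$ is the conditional probability of $C_1$. With probability tending to one, all these nodes have at least $\sqrt s$ observations, and all splits on free features are admissible. Hence a feature with signal is chosen whenever one is offered.

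Each feature is offered with probability tending to $\gamma$, and the cell can change at most four times. Letting $n\to\infty$ and then $D_0\to\infty$, the path reaches a cell without signal with probability tending to one. By Steps 1 and 2, $\mathbb P(\theta_1(X)=\theta(X))\to1$.

*Step 4: conclusion.* Every leaf contains at least $\omega\sqrt s$ points of the first half-sample, and it is one of $\exp(O(\log^2n))$ possible subcubes. By Chernoff's inequality and a union bound, all leaves have mass at least $c/\sqrt s$ with probability tending to one. So $|L_1(X)|\to\infty$ in probability. Lemma 8 with $B=1$ now gives the claim for a single tree.

For the forest, consider the event that the test point has $U_1=0$ and $(J_+,J_-)=(1,0)$. It has fixed positive probability. In each tree, look at the first node on the path where $U_1$ or $U_2$ is offered. With probability tending to one, $m_b(X)=a_*$ if $U_1$ is offered there, and $m_b(X)=a_+$ otherwise. The first alternative has limiting probability $\gamma/(1-(1-\gamma)^2)=f$, independently across trees.

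Therefore $\tilde m(X)\to fa_*+(1-f)a_+$ in probability on this event. By Lemma 8,
$$
\hat\theta(X)\to T\big(fa_*+(1-f)a_+\big)>t=\theta(X)
$$
in probability there, which completes the proof. ∎

## Appendix B. Technical Results

### Proof of Lemma 7

Let $S=\{T=t\}$ be a level with neither side convex.

First, for every $e\in S$ there is $a\in S$ with $d(a,e)\ne0$. Otherwise the two convex sets $\{y\in\mathcal M:\pm d(y,e)>0\}$ would miss $S$. On them $T-t$ would have constant signs, which are $\pm$ by its behavior near $e$. By continuity, both sides would then be half-spaces of $\mathcal M$, a contradiction.

Now suppose that for every $e\in S$ there is a sign $\chi_e$ with $\chi_e\,d(a,e)\le0$ for all $a\in S$. Take any chord $I=[e_1,e_2]$. By compactness of $I\cap S$, there are $y_1,\dots,y_r\in S$ such that each $e\in I\cap S$ has $d(y_j,e)\ne0$ for some $j$. Let $\bar y$ be their average, and let $I_u=(1-u)I+u\bar y$.

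We claim that $I_u$ misses $S$ for small $u>0$. A point $e_u\in I_u\cap S$ is a convex combination of points of $S$ with positive weight on every $y_j$. The values of $d(\cdot,e_u)$ at those points have one sign and average to $d(e_u,e_u)=0$. So $d(y_j,e_u)=0$ for all $j$. A limit point of $e_u$ as $u\to0$ would lie in $I\cap S$ and have the same property, contrary to the choice of the $y_j$.

Hence $T-t$ has a constant sign on $I_u$. By a first-order expansion, its signs at the endpoints are $-\chi_{e_1}$ and $-\chi_{e_2}$. So all the $\chi_e$ equal one sign $\chi$. Letting $u\to0$ gives $\chi(T-t)\le0$ on every chord. By (4) one side is convex, a contradiction.

Thus $d(\cdot,a_0)$ takes both signs on $S$ for some $a_0\in S$, which gives $a_+$ and $a_-$. Replace $a_+$ by the first return to $S$ along the segment from $a_0$ to $a_+$. Finally, the partial derivatives of $T(a_*)$ in $\eta_\pm$ at the origin are $d(a_\pm,a_0)$. They have opposite signs, so the implicit function theorem supplies $\eta_-$. ∎

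### Proof of Lemma 8

Assumption 2 and compactness give
$$
c\,\|\vartheta-\vartheta(a)\|\le\|M_\vartheta(a)\|\le C\|\vartheta-\vartheta(a)\|\qquad(a\in\mathcal K,\ \vartheta\in\Theta). \tag{8}
$$
The lower bound uses invertibility of $V$ near the root and uniqueness away from it.

Let $\hat P_b$ be the empirical law of the $O_i$ with $i\in L_b(x)$, and let $P_b$ be the law of $O$ given $X\in R_b(x)$. Set $\zeta_b(\vartheta)=\int\psi_\vartheta\,d(\hat P_b-P_b)$ for retained trees, and $\zeta_b=0$ otherwise. Write $\|\cdot\|_\infty$ for the supremum norm over $\Theta$, and $\bar\zeta=B^{-1}\sum_b\zeta_b$. Then
$$
\sum_i\alpha_i(x)\psi_\vartheta(O_i)=M_\vartheta(\tilde m(x))+\bar\zeta(\vartheta)/\hat\pi(x).
$$
Comparing the minimizer in (2) with $\vartheta(\tilde m(x))$ and using (8), we get
$$
\hat\pi(x)\,|\hat\theta(x)-T(\tilde m(x))|\le C\|\bar\zeta\|_\infty .
$$

Given the tree and the index set $L_b(x)$, the corresponding $O_i$ are independent draws from $P_b$, by honesty. So $\mathbb E\zeta_b=0$. Symmetrization and Assumption 3 give $\mathbb E\|\zeta_b\|_\infty^2\le C\,\mathbb E(1+|L_b(x)|)^{-1}$, and Jensen's inequality yields the second bound of the lemma.

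For the first bound, Jensen's inequality extends Assumption 3 from points to probability measures, with $F(o_j)^2$ replaced by the integral of $F^2$. Applying this to the $\hat P_b$ and the $P_b$ shows that any $r$ trees satisfy
$$
\mathbb E\Big\|\sum_{b=1}^r\sigma_b\zeta_b\Big\|_\infty^2\le4r\bar F. \tag{9}
$$
Let $\zeta_*$ be the expectation of $\zeta_1$ given the data. The trees are conditionally independent, so symmetrization and (9) give $\mathbb E\|\bar\zeta-\zeta_*\|_\infty^2\le C/B$.

Next, following Hoeffding (1963), grow $\lfloor n/s\rfloor$ trees on disjoint blocks of a random permutation of the data. Their processes $\zeta_b$ are independent with mean zero, and their average has conditional expectation $\zeta_*$. Jensen's inequality, symmetrization and (9) give $\mathbb E\|\zeta_*\|_\infty^2\le Cs/n$. ∎

### Proof of Proposition 5

Write $\nu=\nu(m(X))$ and $\nu_b=\nu(m_b(X))$, and suppress $X$. Concavity of $T$, and evaluation of the pooled loss at $\nu$, give
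$$
0\le\bar\theta-\frac1B\sum_b\theta_b\le\frac1B\sum_b\big(\ell_\nu(m_b)-\theta_b\big)\le\frac{c_2}B\sum_b\|\nu_b-\nu\|^2 .
$$
Since $\nu_b$ is constant on each leaf, $\mathbb E\theta_b=\mathbb E\,\ell_{\nu_b}(m)$. Hence $\mathbb E[\theta_b-\theta]\ge c_1\mathbb E\|\nu_b-\nu\|^2$, and the bound follows from the triangle inequality.

For the variance, $c_1=c_2=1$. To see that the constant is sharp, let $X$ be uniform on $[0,1]$, with $\mathbb E[Y\mid X]=X$ and constant conditional variance. Let tree $b$ cut at the points $h(j+b/B)$, $j\in\mathbb Z$. For $x\in[h,1-h]$, each tree has error $h^2/12$. The $B$ leaf means are equally spaced at distance $h/B$, so pooling adds $(1-B^{-2})h^2/12$. The two boundary strips contribute $O(h^3)$. As $h\to0$, the ratio of the errors tends to $2-B^{-2}$. ∎

### Proof of Proposition 6

Suppose $\kappa\ge1$. Exchanging the arms is a linear map that exchanges the two sides of level $0$, so both are convex. Fix $e\in\mathcal M_0$ and put $\ell=D\Phi(e)$. Applying (7) at $(e,e)$ shows that $\ell(a_1)>\ell(a_0)$ implies $\Phi(a_1)>\Phi(a_0)$. By continuity and openness, $\Phi=g\circ\ell$ for an increasing function $g$ on the interval $\ell(\mathcal M_0)$. The assumptions on $\Phi$ make $g$ a $C^2$ function with $g'>0$.

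Now consider any $\Phi$ of this form, and set $G=g^{-1}$ and $\varphi=\log G'$. In the coordinates $y_j=\ell(a_j)$, level $t$ is the graph of $y_1=G(g(y_0)+t)$. By (4), it has a convex side exactly when this function is concave or convex, and two convex sides exactly when it is affine. Its slope at $y_0=G(z)$ is $\exp\{\varphi(z+t)-\varphi(z)\}$.

If $\varphi$ is concave or convex, this slope is monotone in $z$ for every $t$. Conversely, suppose it is monotone for every $t$. The direction is the same along some sequence $t\downarrow0$, so $\varphi'$ is a limit of functions monotone in that direction, and is itself monotone. In the same way, the slope is constant in $z$ for every $t$ exactly when $\varphi$ is affine. ∎
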